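# SHARP OUTLIER THRESHOLDS FOR THE CONVEX ADDITIVE CONSTANT MODEL IN MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi's convex model for the additive constant problem was motivated by an example in which it withstands one grossly wrong distance. We determine, up to absolute constants, how much contamination it withstands in the worst case. The data are the squared distances of $n$ centered points in the unit ball, at most $m$ of these distances are altered, and the error is measured on the Gram matrix of the embedding, in the spectral norm divided by $n$. The threshold for the total size of the alterations is $n^2/\min\{m,\sqrt n\}$, against $n$ for classical scaling. Beyond a constant multiple of it, one faulty object can destroy the embedding of every configuration. We also find the threshold for every weight $\omega\ge1$ on the squared constant. Its largest value is $n^2/\min\{m,n\}^{1/3}$, attained by the nearest Euclidean distance matrix, and no rule for adding a constant $c\ge-4$ before the least-squares projection does better. Thus, for unrestricted $m$, the threshold $n^{3/2}$ of Qi's model can be raised to $n^{5/3}$, and no further within this family of methods.

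**Key words.** Euclidean distance matrix, additive constant, multidimensional scaling, outliers, lower bound.

**AMS subject classifications.** 90C25, 90C31, 62F35

## 1. Introduction

A matrix of dissimilarities can always be made Euclidean by adding a large enough constant to its off-diagonal entries. The classical solutions of Lingoes [8] and Cailliez [3] let this constant do all the work, so one wrong entry can distort the whole embedding. Qi [10] proposed a convex model that adjusts the distances and the constant together. He proved that its constant never exceeds that of Lingoes, and gave a 15-point network with one outlier whose shape is recovered by his model but not by the classical methods.

The example raises three questions. How large can the outliers be? Does the robustness come from the constant or from adjusting the distances? Could another choice of the constant do better? The purpose of this paper is to answer them in the worst case.

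**1.1. The model and the outliers.** Throughout, $n\ge4$, $e$ is the vector of ones and $J:=I-ee^T/n$. A symmetric matrix $D$ with zero diagonal is a Euclidean distance matrix (EDM) if its entries are the squared distances of some $n$ points. This holds exactly when the Gram matrix $B:=-\frac12JDJ$ is positive semidefinite [11]. For an observed matrix $\widehat D$ and a weight $\omega\in[1,\infty]$, consider

$$\min\ \frac12\sum_{i\ne j}\big(D_{ij}-\widehat D_{ij}-c\big)^2+\frac12\omega c^2\quad\text{s.t. } D\text{ is an EDM},\ c\in\mathbb R. \tag{1}$$

Qi's model [10, Eq. (4)] is the case $\omega=n$. For $\omega=\infty$ we set $c=0$ and $\omega c^2=0$, which gives the nearest EDM problem [7, 9].

The true configuration consists of points $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^r$, $1\le r<n$, with $\sum_i\mathbf p_i=0$ and $\|\mathbf p_i\|\le1$. Its Gram matrix is $B_0$ and its EDM is $D_0$. We observe

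$$\widehat D=D_0+E,$$

where $E$ is symmetric with zero diagonal. The nonzero entries of $E$ above the diagonal are the *outliers*, and $\|E\|_1:=\sum_{i,j}|E_{ij}|$ is their total size.

Classical multidimensional scaling (cMDS) embeds the corrected matrix $D$ in $\mathbb R^r$ by keeping the $r$ largest eigenvalues of $B$. Let $B^{[r]}$ be the resulting Gram matrix, and define

$$\mathrm{err}:=\frac1n\|B^{[r]}-B_0\|_2 ,$$

where $\|\cdot\|_2$ is the spectral norm. Placing all points at the origin already gives $\mathrm{err}\le1$, so a larger error is a complete failure.

All our lower bounds use one faulty object. For an integer $1\le s\le n/2$ and $\Delta>0$, the *star* $E(s,\Delta)$ has entries

$$E_{1j}=E_{j1}=\frac{\Delta}{2s}\quad\text{for }j\in\alpha:=\{2,\dots,s+1\},$$

and zeros elsewhere. It has $s$ outliers and total size $\Delta$. Put $\gamma:=\{s+2,\dots,n\}$, and let $V$ be the two-dimensional space of vectors orthogonal to $e$ that are constant on $\alpha$ and on $\gamma$.

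**1.2. Main results and relevant research.** For an integer $m\ge1$, define

$$\mu:=\min\{\omega,n\},\qquad k:=\min\{m,\sqrt\omega,n\},\qquad T_\omega:=\frac{n\,\mu^{1/3}\min\{\omega,nk\}^{2/3}}{k}. \tag{2}$$

**THEOREM 1.1.** *There is an absolute constant $C$ such that the following hold for the solution of (1), for all $\omega\in[1,\infty]$, $m\ge1$, $\delta>0$ and every configuration as above.*

*(i) If $E$ has at most $m$ outliers and $\|E\|_1\le\delta T_\omega$, then $\mathrm{err}\le C(\sqrt\delta+\delta)$.*

*(ii) If $E=E(s,\delta T_\omega)$ with $s=\lfloor\min\{m,\sqrt\omega,n/2\}\rfloor$, then $\mathrm{err}\ge\delta/C-3$. Moreover, every unit leading eigenvector of $B$ is within distance $C/\delta$ of $V$.*

The last statement shows that the failure is not merely one of scale. For large $\delta$, the first coordinate of the embedding records little more than which entries were corrupted.

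The next result covers any way of selecting the constant, even one that knows the true configuration.

**THEOREM 1.2.** *Let $E=E(s,\delta T_\infty)$ with $s=\min\{m,\lfloor n/2\rfloor\}$. For every configuration as above and every $c\ge-4$, the nearest EDM to $\widehat D+c(ee^T-I)$ satisfies both conclusions of Theorem 1.1(ii).*

A constant below $-4$ would make every uncorrupted off-diagonal entry negative. The table lists the main cases of the threshold. Its first row is elementary (see Sect. 5).

| Method | One outlier | At most $m$ outliers | Any number |
|---|---|---|---|
| cMDS, Lingoes | $n$ | $n$ | $n$ |
| Qi's model, $\omega=n$ | $n^2$ | $n^2/\min\{m,\sqrt n\}$ | $n^{3/2}$ |
| $\omega\ge n^2$, including the nearest EDM | $n^2$ | $n^2/\min\{m,n\}^{1/3}$ | $n^{5/3}$ |

Apart from [10], the closest work is that of Zhang, Wahba and Yuan [16]. They add a negative constant and then project onto the EDM cone. With suitable tuning, their bound on the squared Frobenius error is $O(r\|E\|_2^2)$. For a single outlier, it guarantees a vanishing error only if the size of the outlier is $o(n)$. Nonexpansiveness of the projection has the same limitation. Theorem 1.1 extends this range to $o(n^2)$ for $\omega\ge n$. We know of no earlier sharp outlier threshold for (1) or for the nearest EDM.

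Perturbation theory for cMDS itself is developed in [12, 1, 15], and its behavior on non-Euclidean data in [14, 13]. Cayton and Dasgupta [4] showed how one outlier spreads through cMDS and proposed an $\ell_1$ loss. Other methods estimate the outliers explicitly [17, 6]. Our lower bounds do not apply to those different estimators.

**1.3. Organization of the paper.** Section 2 collects the optimality conditions. The lower bounds are proved in Sect. 3 and the upper bound in Sect. 4. Section 5 applies them to the choice of method, and Sect. 6 concludes.

## 2. Preliminaries and Some Basic Results

We use $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\lambda_1$ for the largest eigenvalue. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Note that $\|B_0\|_2\le\mathrm{Tr}(B_0)\le n$ and that the entries of $D_0$ lie in $[0,4]$. Since $B_0$ has rank at most $r$, Weyl's inequality gives $\|B-B^{[r]}\|_2\le\|B-B_0\|_2$. Hence

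$$\frac{\lambda_1(B)}n-1\le\mathrm{err}\le\frac2n\|B-B_0\|_2. \tag{3}$$

Define

$$\mathcal D(A):=\mathrm{diag}(A)e^T+e\,\mathrm{diag}(A)^T-2A,\qquad \mathcal L(W):=\mathrm{Diag}(We)-W.$$

For symmetric matrices, $\langle W,\mathcal D(A)\rangle=2\langle\mathcal L(W),A\rangle$. Also $D=\mathcal D(B)$ and $\mathcal D(J)=2(ee^T-I)$.

To a pair $(D,c)$ we attach

$$K:=B-\tfrac c2J,\qquad M:=K-B_0,\qquad W:=\mathcal D(M)-E,\qquad S:=\mathcal L(W).$$

Thus $W=D-c(ee^T-I)-\widehat D$ is the residual in (1). We further put

$$\mathbf b:=\mathrm{diag}(B),\quad \mathbf g:=\mathrm{diag}(M),\quad \mathbf y:=\mathrm{diag}(S),\quad \tau:=\mathrm{Tr}(M),\quad \mathbf h:=n\mathbf g+\tau e.$$

Since $Me=0$, we have $\mathcal D(M)e=\mathbf h$, and direct expansion gives

$$S=2M+J\,\mathrm{Diag}(\mathbf h)J-\mathcal L(E)=2M+J\big(\mathrm{Diag}(\mathbf y)+E\big)J, \tag{4}$$

$$\mathbf y=\mathbf h-Ee,\qquad \mathrm{Tr}(S)=2n\tau-e^TEe,\qquad b_i=g_i+c'+\|\mathbf p_i\|^2, \tag{5}$$

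where $c':=(n-1)c/(2n)$.

**2.1. Optimality conditions.** For finite $\omega$, Problem (1) projects $(\widehat D,0)$ onto the closed convex cone of all pairs $(D-c(ee^T-I),\sqrt\omega\,c)$. For $\omega=\infty$, it projects $\widehat D$ onto the EDM cone. The solution is therefore unique, positively homogeneous in $\widehat D$, and equivariant under permutations of the indices. Projections are nonexpansive, so two inputs give solutions with

$$\|K-K'\|\le\tfrac12\|\widehat D-\widehat D'\|. \tag{6}$$

Uniqueness, equivariance and (6) also hold when $c$ is held fixed.

The following conditions are of a standard type (cf. [7, 9]). In the language of rigidity theory [5], $S$ is a stress matrix of the fitted points.

**PROPOSITION 2.1.** *For fixed $c$, an EDM $D$ is nearest to $\widehat D+c(ee^T-I)$ if and only if*

$$S\succeq0,\qquad SB=0. \tag{7}$$

*For finite $\omega$, the pair $(D,c)$ solves (1) if and only if, in addition, $\omega c=\mathrm{Tr}(S)$. In particular, for every $\omega\in[1,\infty]$, the solution has $\mathbf y\ge0$, $c\ge0$ and $c\,\mathrm{Tr}(S)=\omega c^2$.*

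*Proof.* The gradient of the objective with respect to $B$ is $2S$, and $Se=0$. The feasible cone is $\{B\succeq0:Be=0\}$. Optimality in $B$ therefore means $S\succeq0$ and $\langle S,B\rangle=0$, which is (7). The derivative with respect to $c$ is $\omega c-e^TWe=\omega c-\mathrm{Tr}(S)$. □

**2.2. The size of the constant.** For a non-Euclidean $\widehat D$, the Lingoes constant $c_L=\lambda_1(J\widehat DJ)$ is the least $c$ for which $\widehat D+c(ee^T-I)$ is an EDM. Let $c_N$ be the constant in (1) for $\omega=n$. Qi proved that $c_N\le c_L$ [10, Prop. 2.1]. We record how large the gain can be.

**PROPOSITION 2.2.** *We have $c_N\ge c_L/n$. For every even $n\ge4$, equality holds for some non-Euclidean $\widehat D$ with nonnegative entries.*

*Proof.* Take $B_0=0$ and $E=\widehat D$. For a unit vector $\mathbf v\perp e$, the condition $S\succeq0$ gives

$$\mathbf v^TS\mathbf v\le\Big(\sum_i\sqrt{y_i}\,|v_i|\Big)^2\le n\sum_iy_iv_i^2.$$

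By (4),

$$\mathbf v^T\widehat D\mathbf v=\mathbf v^TS\mathbf v-\sum_iy_iv_i^2-2\mathbf v^TB\mathbf v+c_N\le\Big(1-\frac1n\Big)\mathrm{Tr}(S)+c_N=nc_N.$$

For equality, take $\mathbf z\in\{\pm1\}^n$ with $\mathbf z\perp e$. Put $B=2(J-\mathbf z\mathbf z^T/n)$ and $\widehat D=\mathcal D(B)-ee^T+\mathbf z\mathbf z^T$, which has nonnegative entries. With $c=1$ we get $S=\mathbf z\mathbf z^T$, so Prop. 2.1 gives $c_N=1$. Finally, $\mathbf z^T\widehat D\mathbf z/n=n$. □

## 3. One Faulty Object: The Lower Bounds

The faulty object is pushed away from the other points. The farther it moves, the larger is the force that each wrong entry exerts on the points of $\alpha$. These points then move together and create a large eigenvalue.

We first quantify this for $D_0=0$, so that $M=K$. Let $E=E(s,\Delta)$, let $c\ge0$, and let $D$ be the nearest EDM to $E+c(ee^T-I)$. This includes the solution of (1). Put

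$$\Lambda:=\lambda_1(K),\qquad \eta:=\frac\Delta{2s}.$$

By equivariance, $\mathbf y$ takes constant values $y_\alpha$ on $\alpha$ and $y_\gamma$ on $\gamma$. Note that $|\gamma|\ge n/4\ge s/2$. We write $e_\alpha,e_\gamma$ for the indicator vectors of these sets, and $e_i$ for the $i$th coordinate vector.

**PROPOSITION 3.1.** *The space $V$ is invariant under $K$, and $K$ is negative semidefinite on $V^\perp$. Moreover, $\|K|_V\|_2=\Lambda$ and $0<\tau\le2\Lambda$. The number $Y:=2\Lambda+y_\alpha+y_\gamma$ satisfies*

$$Y\lesssim\frac ns\Lambda. \tag{8}$$

*If $(D,c)$ solves (1) and $s^2\le\omega<\infty$, then also*

$$Y\lesssim\frac{\omega}{s^2}\Lambda. \tag{9}$$

*Proof.* Let $V_\alpha$ and $V_\gamma$ be the spaces of zero-sum vectors supported on $\alpha$ and $\gamma$. Then $V^\perp=V_\alpha\oplus V_\gamma\oplus\mathbb Re$. For $\mathbf v\in V_\alpha$ we have $E\mathbf v=0$, so (4) gives

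$$(2B-S)\mathbf v=(c-y_\alpha)\mathbf v.$$

By (7), $2B$ is the positive semidefinite part of $2B-S$. Hence

$$K\mathbf v=-\tfrac12\min\{c,y_\alpha\}\,\mathbf v.$$

The same formula holds on $V_\gamma$ with $y_\gamma$. Thus $V$ is invariant under $K$, $B$ and $S$, and $K\preceq0$ on $V^\perp$.

By (5), $\tau>0$. The two eigenvalues of $K|_V$ therefore have a positive sum, so the larger one is $\Lambda=\|K|_V\|_2$. Furthermore,

$$0<\tau\le2\Lambda-\tfrac12(s-1)\min\{c,y_\alpha\}. \tag{10}$$

For $i\in\alpha$, we have $e_i-e_\alpha/s\in V_\alpha$, and so $g_i\le e_\alpha^TKe_\alpha/s^2\le\Lambda/s$. Likewise $g_i\le\Lambda/|\gamma|$ on $\gamma$. Now (5) gives $y_\alpha\le(n/s+2)\Lambda$ and $y_\gamma\le6\Lambda$. This proves (8).

We next claim that $\min\{c,y_\alpha\}\le8\Lambda/s$. For $s\ge2$, this follows from (10). If $s=1$ and $y_\alpha>0$, then $S|_V\ne0$, because $e_2\in V\oplus\mathbb Re$. By (7), $B|_V$ is then singular. Hence $-c/2$ is an eigenvalue of $K|_V$, and $c\le2\Lambda$. The claim follows.

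Now suppose that $(D,c)$ solves (1) with $s^2\le\omega<\infty$. Then $sy_\alpha\le\mathrm{Tr}(S)=\omega c$. Since $\omega/s\ge1$,

$$y_\alpha\le\frac\omega s\min\{c,y_\alpha\}\le\frac{8\omega}{s^2}\Lambda.$$

Together with $y_\gamma\le6\Lambda$, this gives (9). □

**PROPOSITION 3.2.** *For every $c\ge0$,*

$$\Lambda\gtrsim\frac{\Delta s^{1/3}}n. \tag{11}$$

*If $(D,c)$ solves (1) and $s^2\le\omega$, then*

$$\Lambda\gtrsim\frac{\Delta s}{\mu^{1/3}\min\{\omega,ns\}^{2/3}}. \tag{12}$$

*Proof.* Both right-hand sides are at most $\Delta$, so we may assume $\Lambda\le\Delta/8$. From $y_1\ge0$ and (5), we get $ng_1\ge\Delta/2-\tau\ge\Delta/4$. Hence

$$b_1\ge\tfrac14(\Delta/n+c). \tag{13}$$

Take $\mathbf v:=e_\alpha/s-e_\gamma/|\gamma|\in V$. Then $\|\mathbf v\|^2\le3/s$ and $E\mathbf v=\eta e_1$. By (4),

$$S\mathbf v=\eta Je_1+\mathbf z,\qquad \mathbf z:=2K\mathbf v+J\,\mathrm{Diag}(\mathbf y)\mathbf v,\qquad \|\mathbf z\|\le Y\|\mathbf v\|. \tag{14}$$

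Multiply the first equation by $B^{1/2}$, which annihilates $S$. This gives

$$\eta^2b_1=\mathbf z^TB\mathbf z\le\frac{3Y^2}s\Big(\Lambda+\frac c2\Big).$$

Put $\zeta:=\eta\sqrt s=\Delta/(2\sqrt s)$. Using (13), and treating $c\ge\Lambda$ and $c<\Lambda$ separately, we obtain

$$\zeta\le7Y\qquad\text{or}\qquad\zeta^2(\Delta/n+c)\le18Y^2\Lambda. \tag{15}$$

Suppose that $Y\lesssim\kappa\Lambda$ for some $\kappa\le n/s$. Since $\zeta/\kappa\ge\Delta/(2n)$, either alternative in (15) implies

$$\Lambda^3\gtrsim\frac{\zeta^2\Delta}{\kappa^2n}=\frac{\Delta^3}{4s\kappa^2n}.$$

The choice $\kappa=n/s$ proves (11). Under the hypotheses of (12), Prop. 3.1 allows $\kappa=\min\{\omega,ns\}/s^2$. This proves (12) for $\omega\ge n$.

It remains to treat $\omega<n$, where (12) reads $\Lambda\gtrsim\Delta s/\omega$. If $\zeta\le7Y$, then (9) gives $\Lambda\gtrsim\Delta s^{3/2}/\omega$, which suffices. Otherwise $\|\mathbf z\|\le\eta/4$. As $v_1=0$, (14) then yields

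$$e_1^TS\mathbf v\ge\frac\eta2,\qquad \mathbf v^TS\mathbf v=\mathbf v^T\mathbf z\le\frac{3Y}s.$$

The Cauchy–Schwarz inequality for $S$ gives $y_1\ge\zeta^2/(12Y)$. Therefore $c\ge y_1/\omega\ge\zeta^2/(12\omega Y)$. Insert this in the second alternative of (15) and use (9):

$$\zeta^4\lesssim\omega Y^3\Lambda\lesssim\frac{\omega^4\Lambda^4}{s^6}.$$

Thus $\Lambda\gtrsim\zeta s^{3/2}/\omega=\Delta s/(2\omega)$. □

*Proof of Theorems 1.1(ii) and 1.2.* For Theorem 1.1(ii), let $K'$ come from the input $E$ and $K$ from the input $D_0+E$. Since $k/4\le s\le k$, (12) gives $\lambda_1(K')\ge\delta n/C_0$ for an absolute constant $C_0$. By (6), $\|K-K'\|\le2n$.

For Theorem 1.2, put $c^+:=\max\{c,0\}$. Hold the constant fixed at $c^+$, and let $K'$ and $K$ come from the inputs

$$E\qquad\text{and}\qquad D_0+E+(c-c^+)(ee^T-I).$$

The second input produces the EDM in the theorem. The entries of the two inputs differ by at most $4$, so again $\|K-K'\|\le2n$. By (11), again $\lambda_1(K')\ge\delta n/C_0$.

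In both cases $B-K$ is a nonnegative multiple of $J$, and $\lambda_1(K)\ge(\delta/C_0-2)n$. The error bound follows from (3).

For the eigenvector statement we may assume $\delta\ge4C_0$, since it is otherwise trivial for $C\ge4C_0$. A unit leading eigenvector $\mathbf u$ of $B$ is then also one of $K$. Let $\mathbf w$ be its component in $V^\perp$. By Prop. 3.1,

$$\lambda_1(K)\|\mathbf w\|^2=\mathbf w^TK'\mathbf w+\mathbf w^T(K-K')\mathbf u\le2n\|\mathbf w\|.$$

Hence $\|\mathbf w\|\le4C_0/\delta$. □

## 4. The Matching Upper Bound

We return to a general configuration and a general $E$ with $\|E\|_1\le\Delta$. Let $(D,c)$ solve (1). Let $\mathbf x_i^T$ be the rows of $X:=B^{1/2}$, so that $\sum_i\mathbf x_i=0$, $b_i=\|\mathbf x_i\|^2$ and $SX=0$. Put

$$\rho:=\max_i\|\mathbf x_i\|,\qquad a_i:=\sum_j|E_{ij}|,\qquad \mathbf f_i:=\sum_jE_{ij}(\mathbf x_i-\mathbf x_j).$$

The $\mathbf f_i^T$ are the rows of $\mathcal L(E)X$, and $\|\mathbf f_i\|\le2\rho a_i$.

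A few distant points can dominate the least-squares error without ruining the embedding. We therefore test the equation $SX=0$ separately on the distant points and on the others. This follows the idea of the truncated test functions used by Boccardo and Gallouët [2] for elliptic equations with measure data. We begin with the untruncated estimate.

**PROPOSITION 4.1.** *We have $\|M\|^2+\omega c^2\lesssim\Delta+\Delta^2/\mu$ and $\rho^2+c\lesssim1+\Delta/\mu$.*

*Proof.* Define $N\ge0$ by

$$N^2:=\|\mathcal D(M)\|^2+\omega c^2=4\|M\|^2+2n\|\mathbf g\|^2+2\tau^2+\omega c^2.$$

The expansion uses $Me=0$ (cf. [14]). By (5), $\rho^2+c\lesssim1+N/\sqrt\mu$. By Prop. 2.1,

$$\langle W,\mathcal D(M)\rangle=2\langle S,M\rangle=-c\,\mathrm{Tr}(S)-2\langle S,B_0\rangle\le-\omega c^2.$$

Consequently,

$$N^2\le\langle E,\mathcal D(M)\rangle\le\Delta(4\rho^2+c+4)\lesssim\Delta+\Delta N/\sqrt\mu.$$

Hence $N^2\lesssim\Delta+\Delta^2/\mu$, and both claims follow. □

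The next result bounds the third moment of the distant points.

**PROPOSITION 4.2.** *Let $\sigma>0$ satisfy $\sigma^2\ge1+c+|\tau|/n$, and put $U_\sigma:=\{i:\|\mathbf x_i\|>4\sigma\}$. Then*

$$|U_\sigma|\le\frac n{16},\qquad Z:=\sum_{i\in U_\sigma}\|\mathbf x_i\|^3\le\frac{3\rho\Delta}n.$$

*Proof.* By (5),

$$\mathrm{Tr}(B)\le n\sigma^2,\qquad |h_i-nb_i|+c\le n\sigma^2.$$

The first inequality gives $|U_\sigma|\le n/16$ and $\sum_j\|\mathbf x_j\|\le n\sigma$. By (4), row $i$ of $SX=0$ reads

$$2\sum_j\langle\mathbf x_i,\mathbf x_j\rangle\mathbf x_j+(h_i-c)\mathbf x_i=\frac1n\sum_jh_j\mathbf x_j+2\sum_j\langle\mathbf p_i,\mathbf p_j\rangle\mathbf x_j+\mathbf f_i.$$

The first term on the right has norm at most $\sum_j(b_j+\sigma^2)\|\mathbf x_j\|\le Z+5n\sigma^3$. The second has norm at most $2n\sigma\le2n\sigma^3$.

For $i\in U_\sigma$, take the inner product with $\mathbf x_i/\|\mathbf x_i\|$. The first term on the left contributes a nonnegative amount, so

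$$n\|\mathbf x_i\|^3-n\sigma^2\|\mathbf x_i\|\le Z+7n\sigma^3+2\rho a_i.$$

Since $\sigma<\|\mathbf x_i\|/4$, it follows that $\frac{53}{64}n\|\mathbf x_i\|^3\le Z+2\rho a_i$. Summing over $U_\sigma$ gives $\frac{49}{64}nZ\le2\rho\Delta$. □

We now show that any set of at most half the points can be left out of the estimate, at a cost that depends only on its size and second moment.

**PROPOSITION 4.3.** *Suppose $\Delta\le n\mu$. Let $U$ be an index set with $|U|\le n/2$, and let $G$ be its complement. Put*

$$\beta:=\sum_{i\in U}(b_i+1),\qquad t:=\max_{i\in G}\|\mathbf x_i\|,\qquad \Delta_G:=\sum_{i\in G}a_i.$$

*Then*

$$\|M\|^2+\tau^2+c\sum_{i\in G}y_i\lesssim(n+\beta)\beta+\Delta+(\rho t+c)\Delta_G.$$

*Proof.* We have $\Delta\le n^2$, and $c\lesssim n$ by Prop. 4.1. Define $Q\ge0$ by

$$Q^2:=\|M\|^2+n\sum_Gg_i^2+\tau^2.$$

Then $\|B\|_2\lesssim Q+n$ and $\sum_Gh_i^2\le2nQ^2$.

Let $J_G$ be the centering matrix on $G$, padded with zeros. The matrix $P:=J-J_G$ is an orthogonal projector. Let $\bar{\mathbf x}$ be the mean of the $\mathbf x_i$ over $G$. Since $|G|\bar{\mathbf x}=-\sum_U\mathbf x_i$ and $|U|\le|G|$,

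$$|G|\,\|\bar{\mathbf x}\|^2\le\beta,\qquad \mathrm{Tr}(PB)=\sum_Ub_i+|G|\,\|\bar{\mathbf x}\|^2\le2\beta.$$

Expanding $\langle J_GX,SX\rangle=0$ by (4), we get

$$2\langle M,B\rangle+\sum_Gh_ib_i=2\langle M,PB\rangle+\sum_Gh_i\langle\bar{\mathbf x},\mathbf x_i\rangle+\sum_G\langle\mathbf x_i-\bar{\mathbf x},\mathbf f_i\rangle. \tag{16}$$

Here $\|PB\|^2\le2\beta\|B\|_2$ and $\sum_i\langle\bar{\mathbf x},\mathbf x_i\rangle^2\le2\beta\|B\|_2/n$. Thus the right-hand side of (16) is at most an absolute constant times

$$Q\sqrt{\beta(Q+n)}+\rho t\Delta_G.$$

Substituting $B=M+\frac c2J+B_0$ writes the left-hand side as $A_1+A_2+A_3$, where

$$A_1:=2\|M\|^2+\sum_Gh_ig_i,\qquad A_2:=c\tau+c'\sum_Gh_i,\qquad A_3:=2\langle M,B_0\rangle+\sum_Gh_i\|\mathbf p_i\|^2.$$

We bound each from below, using $\tau\ge-\Delta/(2n)$, which follows from (5) and $\mathrm{Tr}(S)\ge0$.

(a) We have $A_1\ge Q^2-\tau\sum_Ug_i$. If $\tau\ge0$, then $g_i\le b_i$ gives $\tau\sum_Ug_i\le Q\beta$. If $\tau<0$, then $y_i\ge0$ gives $ng_i\ge-a_i$, so $\tau\sum_Ug_i\le\Delta^2/(2n^2)\le\Delta$. Hence

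$$A_1\ge Q^2-Q\beta-\Delta.$$

(b) Since $h_i\ge y_i-a_i$ and $c/4\le c'\le c$,

$$A_2\ge\frac c4\sum_Gy_i-c\Delta_G-\frac{c\Delta}{2n}.$$

Here $c\Delta/n\lesssim\Delta$.

(c) By (4), $A_3=\langle S,B_0\rangle+\frac12\langle E,D_0\rangle-\sum_Uh_i\|\mathbf p_i\|^2$. The first term is nonnegative and $h_i\le nb_i+Q$. Hence

$$A_3\ge-2\Delta-(n+Q)\beta.$$

Combining these estimates in (16) gives

$$Q^2+c\sum_Gy_i\lesssim Q^{3/2}\beta^{1/2}+Q\sqrt{n\beta}+Q\beta+n\beta+\Delta+(\rho t+c)\Delta_G.$$

Young's inequality absorbs the first three terms on the right into $Q^2$, at the cost of a multiple of $\beta^2+n\beta$. □

Together, the last two propositions also determine a suitable truncation level.

**PROPOSITION 4.4.** *Suppose $\mu\le\Delta\le n\mu$. Put*

$$F:=\Delta^{3/2}\mu^{-1/2},\qquad \ell:=\min\{\omega,n^2\},\qquad \xi:=F/\ell.$$

*Then*

$$\|M\|^2\lesssim F(1+\xi^{1/3}), \tag{17}$$

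*and every index set $U$ satisfies*

$$\sum_{i\in U}(b_i+1)\lesssim|U|(1+\xi^{2/3})+|U|^{1/3}(F/n)^{2/3}. \tag{18}$$

*Proof.* Prop. 4.1 gives $(1+\rho+\sqrt c)\Delta\lesssim F$. Take any $\sigma$ allowed in Prop. 4.2, and apply Prop. 4.3 to $U_\sigma$. Then

$$t\le4\sigma,\qquad \beta\le\frac Z{2\sigma}\lesssim\frac F{n\sigma},\qquad c\Delta\lesssim\sigma F.$$

For $i\in U_\sigma$, we have $y_i\le nb_i+|\tau|+a_i\le2nb_i+a_i$. Therefore

$$c\sum_{U_\sigma}y_i\le2\sigma^2n\beta+c\Delta\lesssim\sigma F.$$

Add this to the conclusion of Prop. 4.3 and use $c\sum_iy_i=\omega c^2$. The result is

$$\|M\|^2+\tau^2+\omega c^2\lesssim\sigma F+\frac{F^2}{n^2\sigma^2}. \tag{19}$$

First take $\sigma=\sigma_0:=(1+c+|\tau|/n)^{1/2}$. By (19),

$$\sigma_0^4\lesssim1+\frac{\tau^2+\omega c^2}\ell\lesssim1+\sigma_0\xi+\frac{\xi^2}{\sigma_0^2}.$$

Whichever term on the right is largest, it follows that $\sigma_0\lesssim1+\xi^{1/3}$.

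We may therefore take $\sigma=C_1(1+\xi^{1/3})$ for an absolute constant $C_1\ge1$. Then $F/n^2\le\xi\le\sigma^3$, so (19) gives (17). For (18), use $b_i\le16\sigma^2$ outside $U_\sigma$. On $U\cap U_\sigma$, Hölder's inequality gives $\sum b_i\le|U|^{1/3}Z^{2/3}$, and $Z\lesssim F/n$. □

*Proof of Theorem 1.1(i).* We prove the stronger estimate

$$\|K-B_0\|+c\lesssim n(\sqrt\delta+\delta), \tag{20}$$

which implies the claim by (3). If $\delta>1$, divide $\widehat D$ by $\delta$ and the $\mathbf p_i$ by $\sqrt\delta$. Homogeneity then reduces (20) to the case $\delta=1$. So assume $\delta\le1$, and put $\Delta:=\delta T_\omega$.

Since $\min\{\omega,nk\}\le k\mu$, we have $T_\omega\le n\mu$, and so $\Delta\le\delta n\mu\le\delta n^2$. Prop. 4.1 gives $c\lesssim\sqrt{\delta n}+\delta n$. It remains to show that $\|M\|^2\lesssim\delta n^2$. If $\Delta<\mu$, this also follows from Prop. 4.1.

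Otherwise Prop. 4.4 applies. Note that $k=\min\{m,\sqrt\ell\}$. Put

$$\theta:=\frac{\delta n}k,\qquad \nu:=\min\{\omega,nk\}=\min\{\ell,nk\}.$$

By (2), $F=\theta^{3/2}\nu$ and $\xi\le\theta^{3/2}$. There are three cases.

*Case 1: $\theta\le1$.* By (17), $\|M\|^2\lesssim\theta\nu\le\theta nk=\delta n^2$.

*Case 2: $\theta>1$ and $m\ge\sqrt\ell/4$.* Here $\nu\le\ell\le16k^2$. By (17), $\|M\|^2\lesssim\theta^2\nu\lesssim\delta^2n^2$.

*Case 3: $\theta>1$ and $m<\sqrt\ell/4$.* Here $k=m<n/4$. Let $U$ index the nonzero rows of $E$, so that $|U|\le2m\le n/2$ and $\Delta_G=0$. Since $F/n\le\theta^{3/2}m$, (18) gives $\beta\lesssim m\theta=\delta n$. Prop. 4.3 now yields

$$\|M\|^2\lesssim(n+\beta)\beta+\Delta\lesssim\delta n^2.\qquad\square$$

## 5. Application to the Choice of Method

**5.1. The classical methods.** Both cMDS and the method of Lingoes start from $K=B_0-\frac12JEJ$. The first replaces the negative eigenvalues by zero. The second adds the least nonnegative multiple of $J$ that makes $K$ positive semidefinite. In both cases $B\succeq K$ and $\|B-B_0\|_2\le\|E\|_2\le\|E\|_1$. By (3), $\mathrm{err}\le2\|E\|_1/n$.

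For $E=E(1,\Delta)$, testing $K$ on $(e_1-e_2)/\sqrt2$ gives $\mathrm{err}\ge\Delta/(4n)-1$. Their threshold is therefore $n$ for every $m$. With a single outlier, as in Qi's example, his model gains a full factor of $n$.

**5.2. The weight on the constant.** If the number of outliers is unrestricted, (2) becomes

$$T_\omega=\begin{cases}n\,\omega^{1/2},&1\le\omega\le n,\\ n^{4/3}\omega^{1/6},&n\le\omega\le n^2,\\ n^{5/3},&\omega\ge n^2.\end{cases}$$

For general $m$, the weights that attain the best order are as follows.

**COROLLARY 5.1.** *Put $\bar m:=\min\{m,n\}$. If $\omega\ge n\bar m$, then $T_\omega=T_\infty$. If $1\le\omega=\epsilon n\bar m$ with $\epsilon<1$, then $T_\omega\le\epsilon^{1/6}T_\infty$.*

*Proof.* In the first case, $k=\bar m$, $\mu=n$ and $\min\{\omega,nk\}=n\bar m$. In the second, (2) gives $T_\omega/T_\infty\le\epsilon^{2/3}\bar m/k$, and $k=\min\{\bar m,\sqrt\omega\}\ge\sqrt\epsilon\,\bar m$. □

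Thus the weight $\omega=n$ has the optimal order exactly when the number of outliers stays bounded. The difference can be seen on a single data set.

**COROLLARY 5.2.** *Let $E=E(\lfloor\sqrt n\rfloor,n^{5/3})$. For every centered configuration in the unit ball, Qi's model has $\mathrm{err}\ge n^{1/6}/C-3$, whereas the nearest EDM has $\mathrm{err}\le Cn^{-1/12}$. Here $C$ is an absolute constant.*

*Proof.* Apply Theorem 1.1 with $m=\lfloor\sqrt n\rfloor$. For $\omega=n$, we have $\delta=mn^{-1/3}\ge n^{1/6}/2$. For $\omega=\infty$, we have $\delta=(m/n)^{1/3}\le n^{-1/6}$. □

## 6. Conclusion

For bounded configurations, we have determined the worst-case outlier threshold of (1), up to absolute constants, for all $n\ge4$, $m\ge1$ and $\omega\ge1$. The result confirms the advantage over cMDS and the method of Lingoes suggested by Qi's example. It also shows that the advantage comes from the projection onto the EDM cone. Adding a constant $c\ge-4$ cannot raise the order of the threshold above that of the projection alone, and too small a penalty on the constant lowers it.

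We have not optimized the absolute constants, so the results make no numerical prediction for the small neighborhoods used in locally linear embedding. They also treat every deviation from $D_0$ as contamination. When the data contain a systematic offset as well as outliers, a free constant has a role of its own, and the best weight in that setting remains to be found.
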